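# UAV-assisted Hierarchical Federated Learning under Arbitrary Outages: Near-Optimal Convergence on Every Link Trace

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated learning (HFL) assisted by unmanned aerial vehicles (UAVs), every update must cross an unreliable edge link and an unreliable backhaul link. Zhagypar et al. compensate for the losses with known success probabilities and obtain a convergence bound with a nonvanishing error floor. This paper determines, up to a very slowly growing factor, the best error achievable on each individual sequence of link outages. To every such trace we assign an effective number of rounds $R_{\rm eff}$, which the base station can compute online. For $L$-smooth nonconvex losses with initial gap $\Delta$, we give an algorithm that uses no channel statistics and reaches squared gradient norm $O(\sqrt{\log\log(1/p_{\min})}\,L\Delta/R_{\rm eff})$, where $p_{\min}$ is the smallest device weight. Conversely, if no UAV serves more than two thirds of the data, every algorithm has worst-case error $\Omega(L\Delta/R_{\rm eff})$ on every trace, even if it knows the trace in advance. A simpler algorithm with one vector per packet comes within a logarithmic factor of this limit. Under the original probabilistic channel, it converges as $O(1/R)$ in $R$ rounds, with no error floor and no bounds on gradients or divergences.

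**Index Terms**—Hierarchical federated learning, UAVs, unreliable links, nonconvex optimization, lower bounds.

## I. Introduction

Wireless networks are increasingly expected to train models on data that stay at the devices. Hierarchical federated learning (HFL) organizes this training in two tiers: devices report to edge servers, which report to a base station (BS). Unmanned aerial vehicles (UAVs) are attractive edge servers because they shorten links and often provide a line of sight. Both hops nevertheless suffer from fading, blockage and interference.

Zhagypar et al. [1] address these losses by dividing each received update by the success probability of its link, $\mathcal P_k^{\rm edge}$ for device $k$ and $\mathcal P_u^{\rm back}$ for UAV $u$. They assume $L$-smooth losses, upward and downward divergences bounded by $\epsilon,\hat\epsilon$, and gradients bounded by $A_1,A_2$. With local and global aggregation periods $E$ and $G$, their Theorem 3 bounds the mean squared gradient norm over $T$ full-batch iterations by

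$$
\frac{2\Delta}{\eta T}+4B_1^2(A_1^2+A_2^2)+O\Big(\eta^2L^2\big[G^2A_2^2(B_2+B_3)+G^2\epsilon^2+E^2\hat\epsilon^2\big]\Big). \tag{1}
$$

Here $\Delta$ is the initial gap, $\eta<1/(4\sqrt3GL)$, and, in the notation of Section II,

$$
B_1=\sum_u\bar p_u\Big(\frac1{\mathcal P^{\rm back}_u}-1\Big),\quad
B_2=\sum_u\sum_{k\in S_u}p_k\Big(\frac1{\mathcal P^{\rm back}_u\mathcal P^{\rm edge}_k}-1\Big),\quad
B_3=\sum_kp_k\Big(\frac1{\mathcal P^{\rm edge}_k}-1\Big).
$$

No learning rate removes the second term of (1). The method also needs the success probabilities, and its analysis treats each transmission as a fresh trial, which excludes long blockages and jamming. Finally, (1) does not tell which part of the loss is unavoidable. We therefore ask what accuracy is possible given the outages that actually occur, and whether it can be reached without knowing them beforehand.

### A. Related Work

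The weighting in [1] follows Salehi and Hossain [2], and its analysis follows Wang et al. [3]. Jiang and Zhu [4] study HFL with randomly sampled workers. Fang et al. [5] remove the divergence assumptions by gradient correction when all links are reliable.

In single-tier networks, missing gradients are often replaced by stored ones, as in the incremental aggregated gradient method [6]. The analyses in [7], [8] allow general availability patterns and give bounds through maximal or average inactivity. FedStale [9] treats unequal Bernoulli participation and includes a lower bound in terms of the smallest probability. Recent work covers nonstationary probabilities [10] and variance reduction with delayed feedback [11]. These guarantees depend on summary statistics, which can misjudge a given trace by a factor of order $R$ (Section VI).

Closest to our algorithms are rules that adapt to the observed delays. Stale synchronous training [12] waits when the largest lag is too large, and Wu et al. [13] adapt the step size to the current largest delay. Attia et al. [14] adapt to delay quantiles when all workers share one objective. Tyurin [15] obtains optimal complexities for arbitrary computation speeds. For heterogeneous data, that work assumes smoothness of the global loss only, and its method waits for every worker. When each local loss is smooth, as in [1], such waiting can be far from optimal. We are not aware of an earlier trace-by-trace characterization for this class, even with one tier.

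When participation is an independent random sample, variance reduction gives a further gain [16], whose finite-sum form was recently shown to be optimal [17]. That gain needs the sample to be independent of the losses. Our trace-by-trace results assume no such independence and do not supersede those rates.

Our second algorithm combines three known ideas: nested gradient differences [18], prediction of future weights [19], and error feedback [20]. The converse builds on the randomly oriented chains of [21] and on splitting a chain between machines [22].

### B. Contributions and Organization

- We define the effective number of rounds $R_{\rm eff}$ of a trace by a shortest-path problem. We show that it equals one plus the number of steps allowed by an online pacing rule.
- We prove that the minimax error on every trace lies between $\Omega(L\Delta/R_{\rm eff})$ and $O(\sqrt{\log\log(1/p_{\min})}\,L\Delta/R_{\rm eff})$. The upper bound is online. The lower bound, for $\max_u\bar p_u\le2/3$, allows randomization, arbitrary messages and advance knowledge of the trace.
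- With one vector and one scalar per packet, we replace (1) by $O((1+B_1+B_3E/G)L\Delta/R)$ plus an exponentially decaying term, where $R=T/G$. The floor, the product term $B_2$, and three of the four assumptions disappear.

Section II gives the model and Section III the algorithms. Section IV derives $R_{\rm eff}$, and Section V states the convergence bounds and the converse. Section VI works out examples, and Section VII concludes. All proofs are in the Appendix.

## II. System Model

### A. Network Model

There are $N_d\ge2$ devices, partitioned into clusters $S_1,\dots,S_{N_u}$, one for each UAV. Device $k$ has weight $p_k>0$, with $\sum_kp_k=1$, and can evaluate its loss $F_k:\mathbb R^d\to\mathbb R$ and its gradient exactly. The objective is

$$
f(w)=\sum_kp_kF_k(w).
$$

We write $p(D)=\sum_{k\in D}p_k$, $\bar p_u=p(S_u)$ and $p_{\min}=\min_kp_k$. We also set

$$
K=\lceil\ln(1/p_{\min})\rceil,\qquad J=\lceil\log_2(1/p_{\min})\rceil,\qquad \kappa=\lceil3\log_2(2J)\rceil .
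$$

Training lasts for rounds $t=1,\dots,R$, scheduled as in [1]. A round opens with a reliable broadcast from the BS to the UAVs. Then come $\gamma=G/E$ edge slots, in each of which a UAV sends a message to each of its devices, and the device computes and replies. The round closes with one backhaul slot from the UAVs to the BS.

### B. Channel Model

An edge exchange succeeds if both directions are decoded. Otherwise no reply is delivered. A backhaul transmission is either delivered or lost. The *trace* $\omega$ lists all these outcomes, and we place no restriction on it.

**Definition 1.** For $k\in S_u$, let $\tau_k(t)$ be the latest round $s\le t$ such that an exchange with $k$ succeeds in round $s$ and the backhaul of $u$ succeeds in one of the rounds $s,\dots,t$. If there is no such round, set $\tau_k(t)=0$ and say that $k$ has not been *heard*. For $0\le s<t\le R+1$, the *silent set* of the window $(s,t)$ is

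$$
D(s,t)=\{k:\tau_k(t-1)\le s\}.
$$

Thus $D(s,t)$ contains the devices that complete no round trip strictly between rounds $s$ and $t$. In particular, $D(s,s+1)$ contains every device. The weighted age of information and its time average are

$$
\alpha(t)=\sum_kp_k\big(t+1-\tau_k(t)\big),\qquad \bar\alpha=\frac1R\sum_{t=1}^R\alpha(t).
$$

## III. Proposed Paced HFL

The BS builds iterates $w^0,w^1,\dots$. In round $t$ it broadcasts the current index $n=n_t$ and the model $w^n$, starting from $n_1=0$. At the end of the round, the *stamp* of device $k$ is $\sigma_k=n_{\tau_k(t)}$, or $-\infty$ if $k$ has not been heard. The BS then either waits or takes step $n$,

$$
w^{n+1}=w^n-\eta g^n .
$$

The decision follows one of two pacing rules:

$$
\text{mean rule: step if and only if}\quad \sum_kp_k(n-\sigma_k)\le1; \tag{2}
$$

$$
\text{tail rule: step if and only if}\quad p\{k:n+1-\sigma_k\ge l\}\le\frac1l\quad\text{for all integers } l\ge1. \tag{3}
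$$

Both rules wait until every device has been heard once. Neither depends on the losses.

**Algorithm 1 (one vector per packet).** Set $\eta=1/(3L)$. In every round:

1. A device that receives $(n,w^n)$ replies with $(n,\nabla F_k(w^n))$.
2. UAV $u$ stores the latest reply of each device, initially $(-\infty,0)$. It transmits the $p_k$-weighted sum of these pairs over $k\in S_u$.
3. The BS stores the latest pair from each UAV. Their sum consists of $\sum_kp_k\sigma_k$ and $g^n=\sum_kp_k\nabla F_k(w^{\sigma_k})$.
4. The BS steps if (2) holds.

The second algorithm queries gradients at forecasts of future iterates. Put $w^n=w^0$ for $n<0$ and $h_j=2^{j+1}-2$. Define

$$
y_j^n=2w^{n-h_j}-w^{n-2h_j}\quad(0\le j\le J),\qquad
z_{k,j}^n=\nabla F_k(y_j^n)-\nabla F_k(y_{j+1}^n)\quad(0\le j<J).
$$

Since $y_0^n=w^n$,

$$
\nabla f(w^n)=\nabla f(y_J^n)+\sum_{j<J}\sum_kp_kz_{k,j}^n. \tag{4}
$$

Split the indices into level-$j$ blocks $I_{j,b}=\{b2^j,\dots,(b+1)2^j-1\}$, $b\ge0$. The *parcel* $(z_{k,j}^n)_{n\in I_{j,b}}$ depends only on iterates with index at most $(b-1)2^j+1$. Let $\sigma_k^n$ be the stamp when step $n$ is taken. The lateness of the parcel, measured in blocks, is

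$$
\lambda_k(j,b)=\min\big\{l\ge0:\ \sigma_k^{(b+l)2^j}\ge(b-1)2^j+1\big\}.
$$

A parcel that misses its own block is applied in full during the first block that starts after its arrival.

**Algorithm 2 (forecast and replay).** Set $\eta=1/(127\sqrt\kappa L)$. In every round:

1. In a successful exchange, the device receives the iterates up to the current $w^n$ that it has missed. It returns all outstanding gradients $\nabla F_k(y_j^{n'})$ with $j\le J$ and $n'\le n+h_j$.
2. Each UAV buffers these gradients and forwards them.
3. If (3) holds, the BS steps with

$$
g^n=\nabla f(y_J^n)+\sum_{j<J}\ \sum_{l=0}^{\lfloor n/2^j\rfloor}\ \sum_{k:\ \lambda_k(j,\lfloor n/2^j\rfloor-l)=l}p_k\,z_{k,j}^{\,n-l2^j}. \tag{5}
$$

The parcels in (5) are available by the definition of $\lambda_k$. The first term is available because (3) forces $n+1-\sigma_k\le1/p_k\le2^J$, so that $n\le\sigma_k+h_J$. Each device computes at most $J+1$ gradients per iterate, and a packet sent after an outage carries the backlog.

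After $N$ steps, both algorithms output a uniformly chosen $\hat w\in\{w^0,\dots,w^{N-1}\}$, or $\hat w=w^0$ if $N=0$.

## IV. Effective Number of Rounds

If a set of weight $m$ falls silent, each further step adds a gradient error proportional to $m$. This suggests that about $1/m$ useful steps are possible during the silence, however long it lasts.

**Definition 2.** A sequence $0=t_0<t_1<\dots<t_q$, $q\ge1$, is *admissible* if every $D(t_{i-1},t_i)$ is nonempty. Its cost is

$$
1+\sum_{i=2}^q\left\lfloor\frac1{p(D(t_{i-1},t_i))}\right\rfloor .
$$

The *effective number of rounds* $R_{\rm eff}(\omega)$ is the least cost of an admissible sequence with $t_q=R+1$.

Always $1\le R_{\rm eff}\le R+1$, and $R_{\rm eff}=R+1$ for reliable links.

**Theorem 1 (Number of steps).** Let $N_{\rm mean}$ and $N_{\rm tail}$ be the numbers of steps taken under (2) and (3). On every trace:

- (a) $N_{\rm tail}+1=R_{\rm eff}$.
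- (b) $N_{\rm mean}+1\ge R_{\rm eff}/K$.
- (c) If every device is heard by round $\lceil R/2\rceil$, then $N_{\rm mean}\ge R/(16\bar\alpha)$.

*Proof:* See Appendix A. ∎

## V. Performance Analysis

### A. Proof of Convergence

Of the four assumptions behind (1), we keep only smoothness.

**Assumption 1.** Every $\nabla F_k$ is $L$-Lipschitz, and $f(w^0)-\inf f\le\Delta$.

Let $\mathcal E(\omega)=\frac1N\sum_{n<N}\|\nabla f(w^n)\|^2$, with $\mathcal E(\omega)=\|\nabla f(w^0)\|^2$ if $N=0$. This is the mean of $\|\nabla f(\hat w)\|^2$ over the choice of output.

**Theorem 2 (Convergence on every trace).** Under Assumption 1, for every trace,

$$
\text{Algorithm 1:}\quad\mathcal E(\omega)\le\frac{12K\,L\Delta}{R_{\rm eff}(\omega)},\qquad\qquad
\text{Algorithm 2:}\quad\mathcal E(\omega)\le\frac{508\sqrt\kappa\,L\Delta}{R_{\rm eff}(\omega)}. \tag{6}
$$

If every device is heard by round $\lceil R/2\rceil$, Algorithm 1 also satisfies

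$$
\mathcal E(\omega)\le96\,\bar\alpha\,L\Delta/R. \tag{7}
$$

*Proof:* See Appendix B. ∎

These inequalities are deterministic. They therefore cover any spatial or temporal correlation, and also a jammer who observes the models. Algorithm 1 has the better constant at practical network sizes. Algorithm 2 shows that $R_{\rm eff}$ determines the achievable error up to $\sqrt\kappa$, which is $O(\sqrt{\log\log N_d})$ for equal weights.

### B. Converse

Consider any algorithm that follows the schedule of Section II and forms its output $\hat w$ at the BS. Its messages and computations are unrestricted. All nodes may share randomness and know $\omega$ in advance, and UAV-to-device messages may always be delivered. Device $k$ accesses $F_k$ through at most $\mathsf Q$ value-and-gradient queries per slot, where $\mathsf Q$ is any finite number.

**Theorem 3 (Lower bound on every trace).** There are universal constants $c,c'>0$ with the following property. Suppose $\max_u\bar p_u\le2/3$. For every trace, every $\mathsf Q$, every sufficiently large dimension and every such algorithm, there are losses satisfying Assumption 1 for which

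$$
\mathbb E\|\nabla f(\hat w)\|^2\ge\frac{c\,L\Delta}{R_{\rm eff}(\omega)}.
$$

These losses satisfy $\|\nabla F_k(w)\|^2\le c'L\Delta/p_{\min}^2$ for all $k$ and $w$.

*Proof:* See Appendix C. ∎

The hard losses thus obey the divergence and gradient assumptions of [1], with constants independent of $R$ and $\omega$. Some balance condition is needed, since a single UAV serving all devices could take $\gamma$ steps per round on its own.

We now return to the probabilistic channel of [1].

**Corollary 1.** Let different slots be independent, with arbitrary dependence among the links within a slot and positive success probabilities $\mathcal P_k^{\rm edge}$, $\mathcal P_u^{\rm back}$. Put $B=2+B_1+B_3/\gamma$.

(a) Under Assumption 1, Algorithm 1 satisfies

$$
\mathbb E\|\nabla f(\hat w)\|^2\le\frac{96BL\Delta}{R}+6L\Delta\Big[\sum_k(1-\mathcal P_k^{\rm edge})^{\gamma\lfloor R/4\rfloor}+\sum_u(1-\mathcal P_u^{\rm back})^{\lfloor R/4\rfloor}\Big]. \tag{8}
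$$

(b) Suppose $\max_u\bar p_u\le2/3$. There is a channel with these success probabilities on which, in sufficiently large dimension, every algorithm has expected error $\Omega(L\Delta\min\{1,B/(KR)\})$ for some losses fixed before the trace is drawn. The factor $K$ can be dropped if the probabilities are equal within each tier.

*Proof:* See Appendix D. ∎

Unlike (1), the bound (8) tends to zero, and the algorithm does not use the probabilities. By part (b), no guarantee stated through these probabilities alone can improve its leading term by more than $O(K)$.

## VI. Illustrative Examples

In the first two examples the backhaul is reliable, the weights are equal, and $R\ge4$ is even. The values of $R_{\rm eff}$ follow by running (3).

*Success rates do not determine the error.* Split the devices into two equal groups. If both are connected exactly during the first $R/2$ rounds, then $R_{\rm eff}=R/2+1$. If the second group is instead connected exactly during the last $R/2$ rounds, then $R_{\rm eff}=3$. Every edge link succeeds half of the time in both traces. Yet in a fixed network with $\max_u\bar p_u\le2/3$, the optimal errors are $\Theta(L\Delta/R)$ and $\Theta(L\Delta)$.

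*Delays do not determine it either.* Let $N_d=R$. One device is connected only in round 1, and the others only in the first $R/2$ rounds. The maximal and average ages are both $\Theta(R)$, so a bound proportional to delay divided by $R$ shows no progress. A method that waits for all devices takes one step. Here $R_{\rm eff}=R/2+1$, and Algorithm 1 takes at least $R/2$ steps, so its error is at most $12L\Delta/R$ by (11) below.

*The two hops add.* If $\gamma=1$ and every success probability equals $P$, then $B_2=P^{-2}-1$ in (1). The coefficient in (8) is $B=2/P$, and Corollary 1(b) shows that this order is optimal over channels with these probabilities.

## VII. Conclusion

For smooth nonconvex HFL, the effect of an arbitrary outage pattern is captured by one number, $R_{\rm eff}$, and pacing the BS by the observed stamps nearly attains the resulting limit. We have not determined whether the remaining factor $\sqrt{\log\log(1/p_{\min})}$ is necessary. Mini-batch noise, changing associations, and possible gains from small divergences are also outside our analysis.

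## Appendix

For a sequence of scalars or vectors, $\|x\|_2^2=\sum_n\|x^n\|^2$. For a finitely supported nonnegative sequence on $\mathbb Z$, let

$$
(\mathcal Mx)^n=\max_{l\ge1}\frac1l\sum_{i=n-l+1}^nx^i .
$$

We use the one-sided maximal inequalities

$$
\|\mathcal Mx\|_2\le2\|x\|_2,\qquad \big|\{n:(\mathcal Mx)^n\ge\theta\}\big|\le\frac1\theta\sum_nx^n\quad(\theta>0). \tag{9}
$$

The first is due to Hardy and Littlewood [23]. The second follows by covering the set greedily, from right to left, with disjoint intervals on which $x$ has average at least $\theta$.

### A. Proof of Theorem 1

*Part (a).* Write $N=N_{\rm tail}$ and fix an admissible sequence ending at $R+1$. No step occurs before round $t_1$, because some device is still unheard.

For $i\ge2$, suppose that $l\ge1$ steps occur in rounds $t_{i-1},\dots,t_i-1$. At the last of them, $n+1=n_{t_{i-1}}+l$, while every $k\in D(t_{i-1},t_i)$ has $\sigma_k\le n_{t_{i-1}}$. Rule (3) gives $l\le1/p(D(t_{i-1},t_i))$. Summing over $i$ proves $N+1\le R_{\rm eff}$.

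For the reverse inequality, let $\theta_i$ be the round in which $w^i$ is formed, with $\theta_0=0$ and $\theta_{N+1}=R+1$. We show by strong induction that, for $1\le i\le N+1$, some admissible sequence ending at $\theta_i$ costs at most $i$.

If $D(0,\theta_i)\ne\emptyset$, the single window costs 1. Otherwise $\theta_i\ge2$ and all devices are heard by round $\theta_i-1$. There are two cases.

- If $\theta_i=\theta_{i-1}+1$, then $i\ge2$. Append the window $(\theta_{i-1},\theta_i)$, of cost 1, to the sequence for $i-1$.
- Otherwise (3) fails in round $\theta_i-1$ with $n=i-1$. So for some $l$, the set $D=\{k:\sigma_k\le i-l\}$ has $p(D)>1/l$. This forces $2\le l\le i$. Put $i'=i-l+1\in[1,i-1]$. All broadcasts after round $\theta_{i'}$ have index at least $i'$, so $D\subseteq D(\theta_{i'},\theta_i)$. Appending this window to the sequence for $i'$ costs at most $l-1=i-i'$.

Taking $i=N+1$ proves (a).

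*Part (b).* Let $n_t$ and $n'_t$ be the indices under (3) and (2). We show by induction that $n'_t\ge\lfloor n_t/K\rfloor$. The only case to check is a round in which the tail rule steps, $n_t+1=K(b+1)$, and $n'_t=b$.

Let $l_k=n_t+1-n_{\tau_k(t)}$. By (3), $l_k\le1/p_{\min}$ and

$$
\sum_kp_k(l_k-1)\le\sum_{2\le l\le1/p_{\min}}\frac1l\le K .
$$

The induction hypothesis gives

$$
n'_{\tau_k(t)}\ge b+1-\lceil l_k/K\rceil\ge b-(l_k-1)/K .
$$

Hence (2) holds and the mean rule steps too. It follows that $N_{\rm mean}+1\ge\lfloor N_{\rm tail}/K\rfloor+1\ge R_{\rm eff}/K$.

*Part (c).* Let $x^t=1$ if the mean rule steps in round $t$, and $x^t=0$ otherwise. Fix $\lceil R/2\rceil\le t\le R$. If $x^t=1$, then $(\mathcal Mx)^t\ge1\ge1/\alpha(t)$. If $x^t=0$, the failure of (2) gives

$$
1<\sum_kp_k\sum_{s=\tau_k(t)}^tx^s\le\alpha(t)\,(\mathcal Mx)^t .
$$

Thus $(\mathcal Mx)^t\ge1/\alpha(t)$ in at least $R/2$ rounds. At most $R/4$ rounds have $\alpha(t)>4\bar\alpha$. The second inequality in (9) now gives $R/4\le4\bar\alpha N_{\rm mean}$. ∎

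### B. Proof of Theorem 2

Let $v^n=w^{n+1}-w^n$ for $0\le n<N$, and $v^n=0$ otherwise. Let $e^n=g^n-\nabla f(w^n)$. Smoothness gives

$$
f(w^{n+1})\le f(w^n)-\frac\eta2\|\nabla f(w^n)\|^2-\frac\eta2(1-L\eta)\|g^n\|^2+\frac\eta2\|e^n\|^2 .
$$

Suppose that, for some $\Theta\ge0$,

$$
\sum_{n<N}\|e^n\|^2\le\Theta^2L^2\|v\|_2^2\qquad\text{and}\qquad\eta=\frac1{(1+\Theta)L}. \tag{10}
$$

Since $v^n=-\eta g^n$ and $\Theta^2L^2\eta^2\le1-L\eta$, summing the descent inequality yields

$$
\mathcal E\le\frac{2(1+\Theta)L\Delta}{\max\{N,1\}}\le\frac{4(1+\Theta)L\Delta}{N+1}. \tag{11}
$$

The case $N=0$ uses $\|\nabla f(w^0)\|^2\le2L\Delta$. By Theorem 1, it suffices to prove (10) with $\Theta=2$ for Algorithm 1 and with $\Theta=127\sqrt\kappa-1$ for Algorithm 2.

**B.1: Algorithm 1.** Put $x^n=\|v^n\|$. By smoothness and (2),

$$
\|e^n\|\le L\sum_kp_k\sum_{i=\sigma_k^n}^{n-1}x^i\le L\sum_kp_k(n-\sigma_k^n)\,(\mathcal Mx)^{n-1}\le L(\mathcal Mx)^{n-1}.
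$$

The first inequality in (9) gives (10) with $\Theta=2$.

**B.2: Error decomposition for Algorithm 2.** For the analysis, set $w^n=w^N$ and $\sigma_k^n=n$ for $n\ge N$. This preserves (3) and does not change $e^n$ for $n<N$.

If $\lambda_k(j,b)\ge l\ge1$, then at step $n=(b+l-1)2^j$ we have $n+1-\sigma_k^n>l2^j$. By (3),

$$
p\{k:\lambda_k(j,b)\ge l\}\le\frac{2^{-j}}l. \tag{12}
$$

Subtracting (4) from (5) gives $e^n=\sum_{j<J}e_j^n$ for $n<N$, where for $n\in I_{j,b}$

$$
e_j^n=\sum_{l=1}^b\ \sum_{k:\lambda_k(j,b-l)=l}p_kz_{k,j}^{\,n-l2^j}\;-\sum_{k:\lambda_k(j,b)\ge1}p_kz_{k,j}^n. \tag{13}
$$

We use (13) to define $e_j^n$ for all $n\ge0$. These sequences are finitely supported. The next steps show that their squared norms are summable over $j$, and that distant levels are nearly orthogonal.

**B.3: Forecast errors.** Put $\delta_j^n=\|y_j^n-y_{j+1}^n\|$ and $\beta_j=2^{-j}\|\delta_j\|_2$. Then $\|z_{k,j}^n\|\le L\delta_j^n$. We claim that

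$$
\sum_{j<J}\beta_j^2\le240\|v\|_2^2. \tag{14}
$$

We have $w^n-y_j^n=\sum_{i=1}^{h_j}(v^{n-i}-v^{n-h_j-i})$. At frequency $\vartheta\ne0$, let $r=|1-e^{\mathrm i\vartheta}|$. The squared gain of this filter is

$$
\frac{|1-e^{\mathrm ih_j\vartheta}|^4}{r^2}\le\min\{h_j^4r^2,\,16/r^2\}\le16\cdot4^j\min\{4^jr^2,\,(4^jr^2)^{-1}\}.
$$

The sum of the last minimum over $j\in\mathbb Z$ equals $\frac43\big(a+\frac1{4a}\big)$ for some $a\in(1/4,1]$, so it is at most $5/3$. By Parseval's identity, the numbers $\hat\beta_j=2^{-j}\|w-y_j\|_2$ satisfy $\sum_j\hat\beta_j^2\le\frac{80}3\|v\|_2^2$. Since $\beta_j\le\hat\beta_j+2\hat\beta_{j+1}$, (14) follows.

**B.4: Size of one level.** Fix $j$. Define a lower triangular matrix $H$ by

$$
H_{b,b}=p\{k:\lambda_k(j,b)\ge1\},\qquad H_{b+l,b}=p\{k:\lambda_k(j,b)=l\}\quad(l\ge1).
$$

By (12), the diagonal has operator norm at most $2^{-j}$. On the band $2^i\le l<2^{i+1}$, every column sum is at most $2^{-j-i}$. Each row has at most $2^i$ entries in this band, so every row sum is at most $2^{-j}$. By Schur's test, the band has norm at most $2^{-j-i/2}$. Summing over $i\ge0$ gives $\|H\|\le5\cdot2^{-j}$.

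For each offset $0\le r<2^j$, (13) gives

$$
\|e_j^{b2^j+r}\|\le L\sum_{b'}H_{b,b'}\,\delta_j^{b'2^j+r}.
$$

Therefore

$$
\|e_j\|_2\le5L\beta_j. \tag{15}
$$

**B.5: Fine and coarse scales.** Let $\Pi_i$ replace a sequence by its average on each level-$i$ block, and let $\Pi_i$ be the identity for $i\le0$. These are nested orthogonal projections.

The device sets in (13) are constant within a level-$j$ block. So the argument of B.4 also applies to the increments $e_j^{n+1}-e_j^n$ inside blocks. Moreover,

$$
\|z_{k,j}^{n+1}-z_{k,j}^n\|\le L\|y_j^{n+1}-y_j^n\|+L\|y_{j+1}^{n+1}-y_{j+1}^n\|,
$$

and the right side has $\ell^2$ norm at most $6L\|v\|_2$. Hence the increments of $e_j$ inside blocks have $\ell^2$ norm at most $30\cdot2^{-j}L\|v\|_2$.

On a block of length $2^i$, Cauchy–Schwarz bounds the $\ell^2$ deviation from the mean by $2^i$ times the $\ell^2$ norm of the increments. Thus

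$$
\|e_j-\Pi_{j-\kappa}e_j\|_2\le30\cdot2^{-\kappa}L\|v\|_2. \tag{16}
$$

At coarse scales, replay cancels the error. In the partial sum $Y^b=\sum_{n<b2^j}e_j^n$, only the parcels that are still pending remain:

$$
Y^b=-\sum_{l=1}^b\ \sum_{k:\lambda_k(j,b-l)\ge l}p_k\sum_{n\in I_{j,b-l}}z_{k,j}^n .
$$

By (12), the $l$th device set has weight at most $2^{-j}/l$, and so it is empty for $l>2^J$. The block sums of $\delta_j$ have $\ell^2$ norm at most $2^{j/2}\|\delta_j\|_2$. Since $\sum_{l\le2^J}1/l\le2J$, Young's convolution inequality gives $\|Y\|_2\le2J\,2^{j/2}L\beta_j$.

The sum of $e_j$ over $I_{j+\kappa,b}$ equals $Y^{(b+1)2^\kappa}-Y^{b2^\kappa}$. Therefore

$$
\|\Pi_{j+\kappa}e_j\|_2\le2\cdot2^{-(j+\kappa)/2}\|Y\|_2\le4J\,2^{-\kappa/2}L\beta_j. \tag{17}
$$

**B.6: Summing the levels.** The remaining part of $e_j$ is

$$
(\Pi_{j-\kappa}-\Pi_{j+\kappa})e_j=\sum_{i=j-\kappa}^{j+\kappa-1}(\Pi_i-\Pi_{i+1})e_j .
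$$

The projections $\Pi_i-\Pi_{i+1}$ are mutually orthogonal, and each occurs for at most $2\kappa$ values of $j$. By Cauchy–Schwarz, (15) and (14),

$$
\Big\|\sum_{j<J}(\Pi_{j-\kappa}-\Pi_{j+\kappa})e_j\Big\|_2^2\le2\kappa\sum_{j<J}\|e_j\|_2^2\le12000\,\kappa L^2\|v\|_2^2 .
$$

Since $2^\kappa\ge8J^3$, the bounds (16) sum over $j$ to at most $4L\|v\|_2$. By (14) and Cauchy–Schwarz, the bounds (17) sum to at most $22L\|v\|_2$. Using $\kappa\ge3$,

$$
\Big\|\sum_{j<J}e_j\Big\|_2\le(110\sqrt\kappa+26)L\|v\|_2\le(127\sqrt\kappa-1)L\|v\|_2 .
$$

This proves (10) for Algorithm 2. ∎

### C. Proof of Theorem 3

A list of nonempty device sets $D_1,\dots,D_m$ *fits* a trace if there are $q\le m$ and $0=t_0<\dots<t_q=R+1$ with $D_s\subseteq D(t_{s-1},t_s)$ for all $s\le q$. Put

$$
V=1+\sum_{s=2}^m\lfloor1/p(D_s)\rfloor .
$$

**Lemma 1.** Suppose $\max_u\bar p_u\le2/3$. For every list and every sufficiently large dimension, there are random losses satisfying Assumption 1 and the gradient bound of Theorem 3 with the following property. On every trace that the list fits, every algorithm has $\mathbb E\|\nabla f(\hat w)\|^2\ge cL\Delta/V$.

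To deduce Theorem 3, take the silent sets of an optimal sequence in Definition 2, so that $V=R_{\rm eff}$. Then fix a realization of the losses whose error is at least the average. It remains to prove the lemma. By translation, assume $w^0=0$.

**C.1: The chain.** Divide the clusters into two groups whose device sets $\mathcal A$ and $\mathcal B$ each have weight at least $1/3$. To do so, take one cluster of weight at least $1/3$ if there is one. Otherwise add clusters until their weight first reaches $1/3$.

We build a chain of segments $i=1,\dots,M$, each with a set of holders $O_i$ and a length $\ell_i\ge1$. The chain has $m$ stages. Put $b_1=0$, and $b_s=\lfloor\log_2(1/p(D_s))\rfloor$ for $s\ge2$. Stage $s$ consists, in order, of:

1. $b_s$ segments of lengths $1,2,\dots,2^{b_s-1}$, held by all devices;
2. a main segment, whose index we call $i_s$, of length $2^{b_s}$, held by $D_s$;
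3. two segments of length 1, the first held by $\mathcal A$ and the second by $\mathcal B$.

By construction,

$$
\ell_1=1,\qquad \ell_{i+1}\le2\ell_i,\qquad p(O_i)\ell_i\ge\tfrac13\ \ (i\ge2),\qquad M\le\sum_i\ell_i\le3V. \tag{18}
$$

Write $x=(x_1,\dots,x_M)$ with $x_i\in\mathbb R^{d_0}$; any further coordinates are unused. Draw independent uniform unit vectors $\xi_i\in\mathbb R^{d_0}$. Define

$$
\phi_i=\frac{x_i}{\sqrt{\ell_i^2+\|x_i\|^2}},\qquad a_i=\langle\xi_i,\phi_i\rangle .
$$

Fix a smooth nondecreasing function $\psi$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. Set

$$
U_1=-\langle\xi_1,x_1\rangle,\qquad U_i=-\ell_i\,\psi(a_{i-1})(1+a_i)\quad(i\ge2),
$$

$$
\rho=2\sqrt{64+\|x_1\|^2}+\frac14\sum_{i\ge2}\sqrt{\ell_i^2+\|x_i\|^2},\qquad
F_k=\rho+\sum_{i:\,k\in O_i}\frac{U_i}{p(O_i)} .
$$

Then $f=\rho+\sum_iU_i$.

The gradient and Hessian of $a_i$ have norms $O(1/\ell_i)$ and $O(1/\ell_i^2)$, uniformly in the dimension. Since $\ell_{i-1}\ge\ell_i/2$, we obtain $\|\nabla U_i\|=O(1)$ and $\|\nabla^2U_i\|=O(1/\ell_i)$. The term $U_1$ is linear, each $U_i$ involves at most two adjacent blocks, and $\|\nabla^2\rho\|\le1/4$.

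By (18), every $F_k$ is therefore $C_0$-smooth for a universal constant $C_0$, and $\|\nabla F_k\|^2=O(V/p_{\min}^2)$. Also,

$$
f(0)-\inf f\le16+2\sum_{i\ge2}\ell_i\le22V .
$$

**C.2: The gradient is large until the chain ends.** We claim that

$$
a_M<1/2\quad\Longrightarrow\quad\|\nabla f(x)\|\ge1/8. \tag{19}
$$

Let $i$ be the first index with $a_i<1/2$. Write $\Gamma=\nabla_{x_i}f$, and drop the subscript $i$ from $a,\xi,\phi$. We use

$$
\nabla_{x_i}a=\ell_i^{-1}\sqrt{1-\|\phi\|^2}\,(\xi-a\phi),\qquad\|\xi-a\phi\|\le1 .
$$

Suppose first that $i\ge2$. Then $\psi(a_{i-1})=1$, and $U_{i+1}$, if present, is nonincreasing in $a$. Hence

$$
\Gamma=-\mu(\xi-a\phi)+\phi/4\qquad\text{with}\quad\mu\ge\sqrt{1-\|\phi\|^2}.
$$

If $a\le-1/2$, or if $|a|<1/2$ and $\mu\ge1/2$, then

$$
-\langle\Gamma,\xi\rangle=\mu(1-a^2)-a/4\ge1/8 .
$$

If $|a|<1/2$ and $\mu<1/2$, then

$$
\langle\Gamma,\phi\rangle=\frac{\|\phi\|^2}4-\mu a(1-\|\phi\|^2)\ge\frac{1-\mu^2}4-\frac{\mu^3}2\ge\frac18 .
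$$

Now suppose that $i=1$. Then $\Gamma=-\xi+\nu x_1-\mu(\xi-a\phi)$, with $0<\nu\le1/4$ and $\mu\ge0$. If $a\le0$, then $\langle\Gamma,\xi\rangle\le-1$. If $0<a<1/2$, then $\langle x_1,\xi-a\phi\rangle=a\sqrt{1-\|\phi\|^2}$, and so

$$
\langle\Gamma,\xi-a\phi\rangle\le-(1-a^2)+a/4\le-5/8 .
$$

This proves (19).

**C.3: What each node can know.** Fix a trace. Give every node an integer label, equal to 0 before round 1. A node that receives a message takes the maximum of its own label and the sender's. In each edge slot, after the UAV's message, device $k$ repeatedly raises its label from $i$ to $i+1$ as long as $i<M$ and $k\in O_{i+1}$. We treat every successful link as carrying a message, so the labels depend only on the trace and the list.

Consider a modified run in which a device with label $i$ receives answers from $F_k$ with all terms $U_l$, $l>i$, deleted. By induction over time, the state of a node with label $i$ is a function of the algorithm's randomness and of $\xi_1,\dots,\xi_i$.

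Consequently, a query or output $x$ produced at label $i$ is independent of $\xi_l$ for $l>i$. Since $\|\phi_l\|\le1$, Chebyshev's inequality gives $\Pr(a_l\ge1/4)\le16/d_0$. There are at most $Z=\mathsf QN_d\gamma R+1$ such points. For $d_0\ge32MZ$, with probability at least $1/2$, each of them has $a_l<1/4$ for all $l$ above its label.

On this event the deletions change no answer. Indeed, at label $i$ the terms $U_l$ with $l\ge i+2$ vanish near the query, and $U_{i+1}$ does not occur in $F_k$ because $k\notin O_{i+1}$. The true and modified runs therefore coincide. If the final label of the BS is below $M$, then (19) gives

$$
\mathbb E\|\nabla f(\hat w)\|^2\ge1/128. \tag{20}
$$

**C.4: The labels advance slowly.** Suppose that the list fits the trace. We prove by induction on $s\le q$ that:

- (i) after round $t_{s-1}$, all labels are below $i_s$;
- (ii) after round $t_s-1$, the label of the BS is below $i_s$.

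Statement (i) holds for $s=1$.

Assume (i). A label of at least $i_s$ at the BS must descend, through delivered messages, from a device of $D_s$ that raised its label to $i_s$ after round $t_{s-1}$. This requires a successful exchange with that device after round $t_{s-1}$, followed by a successful backhaul transmission of its UAV. Since $D_s\subseteq D(t_{s-1},t_s)$, these cannot both occur by round $t_s-1$. This proves (ii).

Assume (ii). All broadcasts up to and including round $t_s$ carry labels below $i_s$. Until the end of that round, a cluster can pass segments $i_s+1$ and $i_s+2$ only through its own devices. No cluster holds both segments. Hence all labels, including that of the BS, are at most $i_s+1$ after round $t_s$. If $s<q$, this is below $i_{s+1}$, which proves (i) for $s+1$.

Statement (ii) with $s=q$ shows that the final label of the BS is below $M$. So (20) holds.

**C.5: Scaling.** Replace $F_k(x)$ by $(L\zeta^2/C_0)F_k(w/\zeta)$, where $\zeta^2=C_0\Delta/(22LV)$. Assumption 1 now holds, and squared gradient norms are multiplied by $L\Delta/(22C_0V)$. The bound (20) and the gradient bound of C.1 become the two claims of Lemma 1. ∎

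### D. Proof of Corollary 1

Let $Q_k=1-(1-\mathcal P_k^{\rm edge})^\gamma$ be the probability that some exchange with device $k$ succeeds in a given round. For $k\in S_u$, put

$$
d_k=\frac1{Q_k}+\frac1{\mathcal P_u^{\rm back}},\qquad\bar d=\sum_kp_kd_k .
$$

The union bound and Bernoulli's inequality give, respectively, the two sides of

$$
\max\Big\{1,\frac1{\gamma\mathcal P_k^{\rm edge}}\Big\}\le\frac1{Q_k}\le1+\frac1\gamma\Big(\frac1{\mathcal P_k^{\rm edge}}-1\Big).
$$

Hence $B/2\le\bar d\le B$.

*Part (a).* Look backward from round $t$, first for a successful backhaul transmission and then for a successful exchange. The two geometric waiting times give $\mathbb E[t+1-\tau_k(t)]\le d_k$. Thus $\mathbb E\bar\alpha\le B$.

All devices are heard by round $\lceil R/2\rceil$ if each has a successful exchange in the first $\lfloor R/4\rfloor$ rounds and each UAV has a successful backhaul transmission in the next $\lfloor R/4\rfloor$ rounds. The bracket in (8) bounds the probability that this fails. Apply (7) when it holds, and the bound $\mathcal E\le6L\Delta$ from (11) otherwise.

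*Part (b).* Let $W=\max_{x>0}x\,p\{k:d_k\ge x\}$, attained at $x_*$. The tail $p\{k:d_k\ge x\}$ is at most $\min\{1,W/x\}$, and it vanishes for $x>W/p_{\min}$. Integrating it gives $\bar d\le(1+K)W$, so $W\ge B/(4K)$. If the probabilities are equal within each tier, then $W=\bar d\ge B/2$.

Define the channel by drawing one uniform variable on $[0,1]$ in each slot. A link succeeds when this variable is below its success probability.

One of the two sets

$$
\{k:Q_k\le2/x_*\},\qquad\bigcup_{u:\ \mathcal P_u^{\rm back}\le2/x_*}S_u
$$

has weight at least $W/(2x_*)$. Call it $D$. In the first case, call a round *active* if an exchange with some device of $D$ succeeds. In the second case, call it active if the backhaul of some UAV serving $D$ succeeds.

The success events are nested, so a round is active with probability at most $2/x_*$. By Markov's inequality, with probability at least $1/2$ there are at most $4R/x_*$ active rounds. The set $D$ is silent in every window that contains no active round. On this event, the list of $\lfloor4R/x_*\rfloor+1$ copies of $D$ therefore fits the trace.

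This list does not depend on the trace, and it has $V\le1+8R/W$. Apply Lemma 1, average over the trace, and fix a realization of the losses. Its expected error is at least $cL\Delta/(2+16R/W)$, which proves the claim. ∎
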